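# Optimal learned alternating minimization for strongly convex problems with random coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned alternating schemes replace the block updates of alternating minimization by trained networks. We determine how much such training can achieve when the blocks are coupled through an independent Haar-random orthogonal $n\times n$ matrix. The block objectives may be any closed convex functions, provided one is strongly convex. For fixed curvature constants, and up to an additive error that vanishes as $n\to\infty$, a scalar recursion gives the smallest squared distance to the minimizer attainable in $k$ alternations by any algorithm that uses $o(n)$ products with the coupling matrix. Greedy training of unrestricted networks attains this value at every fixed $k$ if each network regresses on the minimizer. A randomly initialized splitting method with three calibrated scalars attains exactly twice this value. For data without dominant directions and a bounded number of products, the lower bound persists when $o(n^2)$ bits of weights are trained on the coupling matrix itself, and the order $n^2$ is sharp. Apart from this last statement, the results carry over to Gaussian coupling matrices with a ridge term.

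## 1 Introduction

We study objectives with two variable blocks and a quadratic coupling,

$$F(x,z)=f(x)+\tfrac12\|x-Qz\|^2+\tfrac\nu2\|z\|^2+g(z),\qquad x,z\in\mathbb R^n. \tag{1}$$

Here $\nu\ge0$, the matrix $Q$ is orthogonal, and $f,g$ are proper closed convex functions. They need not be smooth or separable. Alternating minimization computes

$$x_{k+1}=\operatorname*{argmin}_xF(x,z_k),\qquad z_{k+1}=\operatorname*{argmin}_zF(x_{k+1},z), \tag{2}$$

using one product with $Q$ and one with $Q^\top$ per iteration.

Häusner, Rudzusika, Sjölund and Öktem [1] replace the updates in (2) by networks and train them greedily, each on its own subproblem. Their analysis bounds the loss relative to (2). Their largest speedup, however, comes from end-to-end fine-tuning, which that analysis does not motivate. This raises two questions. How fast can a learned alternating scheme be? And is end-to-end training needed to reach that speed?

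Worst-case lower bounds do not answer these questions, since learning adapts to the distribution at hand. We answer both for every strongly convex problem (1) whose blocks are in generic relative position, meaning that $Q$ is Haar distributed. The statements hold up to an additive error that vanishes with the dimension.

- In Section 3 we compute numbers $\Delta_k$ from $f$ and $g$ by a scalar recursion. A calibrated splitting method has squared error $2\Delta_k$ after $k$ iterations (Theorem 1).
- In Section 4 we prove that no scheme with $o(n)$ products has squared error below $\Delta_k$ after $k$ alternations (Theorem 2). Greedy regression on the minimizer, with unrestricted networks, attains $\Delta_k$ (Theorem 3). Learning thus gains exactly a factor of two over the calibrated method, and end-to-end training gains nothing further.
- For diffuse data, the lower bound also holds when the weights are trained on $Q$, as long as their length in bits times the number of products is $o(n^2)$ (Theorem 4).

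Section 5 evaluates the optimal rate for dictionary regularized reconstruction. Section 6 treats Gaussian couplings when $\nu>0$. All proofs are in the appendix.

## 2 Related work

### 2.1 Data-driven optimization

**Learning iterative updates.** Unrolled solvers go back to Gregor and LeCun [2]. Greedy training with convergence guarantees is studied in [1] and by Fahy et al. [3]. These guarantees do not compare the trained method with the best possible one. Pan et al. [4] study the trade-off between stored information and online iterations of a warm-started solver. We leave the online method arbitrary.

### 2.2 Average-case optimization

**Quadratic problems.** Pedregosa and Scieur [5] derive average-case optimal methods for quadratics from orthogonal polynomials. Lower bounds for matrix-vector algorithms with a hidden rotation are also known for linear problems [6, 7]. These arguments rely on linearity, whereas our blocks are general convex functions.

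**Message passing.** The iteration of Section 3 is not new. It is a stationary form of orthogonal or vector approximate message passing [8, 9], whose link to Peaceman–Rachford splitting is discussed in [10]. The conditioning argument and the overlap recursion go back to Bolthausen [11]. Their use to describe convex minimizers follows [12, 13], and [14, 15] for rotationally invariant designs. See [16] for the rate of such iterations in spin models and [17, 18] for nonseparable maps. We prove a version of this analysis that is uniform over convex blocks and remains valid after arbitrary earlier queries.

**Optimal estimation.** The closest results are those of Celentano, Montanari and Wu [19] and Montanari and Wu [20]. They show that Bayesian message passing is the best first-order method for estimating a planted signal. Dudeja et al. [21] treat rotationally invariant noise, and Karan et al. [22] show that layer-wise training learns Bayesian message passing. We borrow the orthogonalization idea of [20]. Our problem has no planted signal: the target is the minimizer, an implicit function of the matrix being queried. The new step is to represent this target in the Gaussian coordinates generated by an arbitrary algorithm (Lemma 4). Theorem 4 also uses the multi-instance technique from non-uniform cryptography; see [23].

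## 3 Calibrated scheme

Eliminating $x$ from (1) leaves

$$H(z)=h(Qz)+g(z),\qquad h(r)=\min_x\Big\{f(x)+\tfrac12\|x-r\|^2\Big\}+\tfrac\nu2\|r\|^2. \tag{3}$$

The function $h$ is $L$-smooth with $L=1+\nu$, and $\nabla h(r)=Lr-\operatorname{prox}_f(r)$.

**Assumption 1.** The function $h$ is $\mu$-strongly convex for some $\mu>0$, and $\|\operatorname{prox}_f(0)\|,\|\operatorname{prox}_g(0)\|\le1$. The matrix $Q$ is Haar distributed and independent of $f,g$.

Strong convexity holds if $\nu>0$ or if $f$ is strongly convex. The norm bounds only fix the unit of length. Assumption 1 is in force in Sections 3 and 4. We write $\kappa=L/\mu$ and denote the minimizer of $F$ by $(x^*,z^*)$ and its value by $F^*$. Constants $C,c>0$ depend only on $\mu$ and $L$.

For $s\in[1/L,1/\mu]$ and $t\in[0,1]$, define

$$\begin{aligned}
Z(w)&=\operatorname{prox}_{sg}(w), &\Phi(w)&=Z(w)-tw,\\
X(v)&=\big((1-t)I+ts\nabla h\big)^{-1}(v),\quad &\Psi(v)&=X(v)-s\nabla h(X(v)).
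\end{aligned} \tag{4}$$

Each map is evaluated by solving one block subproblem with a modified coupling weight. Throughout, $\xi\sim\mathcal N(0,I/n)$. The *calibrated scheme* starts at $w_0=\tau\xi$, independent of $Q$, and iterates

$$z_k=Z(w_k),\qquad v_{k+1}=Q\,\Phi(w_k),\qquad w_{k+1}=Q^\top\Psi(v_{k+1}). \tag{5}$$

The choice $(s,t)=(1/L,0)$ gives (2), and $t=1/2$ gives Peaceman–Rachford splitting. We instead choose $s,t$ and scales $\sigma,\tau\ge0$ such that

$$\mathbb E\langle\xi,\Phi(\tau\xi)\rangle=\mathbb E\langle\xi,\Psi(\sigma\xi)\rangle=0,\qquad
\sigma^2=\mathbb E\|\Phi(\tau\xi)\|^2,\qquad\tau^2=\mathbb E\|\Psi(\sigma\xi)\|^2. \tag{6}$$

These equations do not involve $Q$.

Assign the scale $\tau$ to $Z$ and $\Phi$, and the scale $\sigma$ to $\Psi$. For a Lipschitz map $\Gamma$ with scale $\omega$ and for $0\le r\le2\omega^2$, put

$$V_\Gamma(r)=\tfrac12\,\mathbb E\|\Gamma(u)-\Gamma(u')\|^2,\qquad\rho_\Gamma=\tfrac1n\,\mathbb E\|D\Gamma(\omega\xi)\|_F^2. \tag{7}$$

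Here $u,u'\sim\mathcal N(0,\omega^2I/n)$ are jointly Gaussian with cross-covariance $(\omega^2-r)I/n$. We set $\rho_\Gamma=0$ if $\omega=0$. For $r\le\omega^2$, the number $V_\Gamma(r)$ is the variance left in the output of $\Gamma$ when its input is known up to a Gaussian part of total variance $r$. Define

$$r_0=\tau^2,\qquad r_{k+1}=V_\Psi\big(V_\Phi(r_k)\big),\qquad\Delta_k=V_Z(r_k),\qquad\rho=\rho_\Phi\rho_\Psi. \tag{8}$$

**Lemma 1.** The equations (6) have a solution. Every solution satisfies $\sigma,\tau\le C$ and

$$\Delta_k\le r_k\le\tau^2\rho^k,\qquad\rho\le\bar\rho:=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.$$

If $\rho>0$, then $\Delta_{k+1}/\Delta_k\to\rho$.

We fix any solution of (6).

**Theorem 1 (Error of the calibrated scheme).** For every $K$ and $\varepsilon>0$ there is $\delta=\delta(K,\varepsilon,\mu,L)>0$ with the following property. If $n\ge1/\delta$, then with probability at least $1-e^{-\delta n}$ the iterates (5) satisfy

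$$\big|\,\|z_k-z^*\|^2-2\Delta_k\big|\le\varepsilon,\qquad H(z_k)-F^*\le C\rho^k+\varepsilon\qquad(0\le k\le K).$$

## 4 Learned scheme

A *scheme* is any measurable, possibly randomized procedure that knows $f,g,\nu$ and accesses $Q$ only through matrix-vector products. It first outputs $z_0$. Round $k\ge1$ consists of a batch of products with $Q$, then a batch of products with $Q^\top$, and then an output $z_k$. The batches are nonempty and their lengths are fixed in advance. Each query may depend on all earlier answers, including those in its own batch.

Memory and all other computation are free. The definition covers (2), its accelerated variants, ADMM, and the architecture of [1] with networks of any size and any training procedure on independent instances.

**Theorem 2 (Lower bound for all schemes).** For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,\mu,L)>0$ such that every scheme with $1\le N\le\delta n$ products satisfies, with probability at least $1-e^{-\delta n}$,

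$$\|z_k-z^*\|^2\ge\Delta_k-\varepsilon\qquad\text{for all }k.$$

The bound depends on the number of alternations between $Q$ and $Q^\top$, and not on how the $N$ products are distributed among them.

### 4.1 Greedy training

Use one product per batch, and let each network read all earlier answers. Train the networks one at a time, with the earlier ones frozen, on the losses $\mathbb E\|x_k-x^*\|^2$ and $\mathbb E\|z_k-z^*\|^2$. Over unrestricted networks the minimizers are $z_0=\mathbb Ez^*$ and

$$\begin{aligned}
x_{k+1}&=\mathbb E\big[x^*\mid Qz_0,Q^\top x_1,\dots,Qz_k\big],\\
z_{k+1}&=\mathbb E\big[z^*\mid Qz_0,Q^\top x_1,\dots,Qz_k,Q^\top x_{k+1}\big].
\end{aligned} \tag{9}$$

Each iterate serves both as an estimate and as the next query. The greedy loss ignores the second role, but this costs nothing.

**Theorem 3 (Greedy training is optimal).** For fixed $k,\mu,L$, the scheme (9) satisfies

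$$\mathbb E\|z_k-z^*\|^2-\Delta_k\to0\qquad(n\to\infty),$$

uniformly over $f,g$ satisfying Assumption 1.

**Corollary 1.** Fix $k,\mu,L$ and consider schemes with $o(n)$ products. Up to an additive $o(1)$ as $n\to\infty$:

**i.** The least mean squared error of $z_k$ is $\Delta_k$, which is half the squared error that (5) has with high probability.

**ii.** With high probability every scheme has $H(z_k)-F^*\ge\frac\mu2\Delta_k$, while (5) has $H(z_k)-F^*\le C\rho^k$.

This combines Theorems 1–3 with the strong convexity of $H$. By Lemma 1, $\rho$ is the optimal linear rate for both error measures when the limit in $n$ is taken first along problems with the same recursion (8). Every pair $f,g$ generates such a family: replace $f$ by $\frac1m\sum_{i\le m}f(\sqrt m\,x^{(i)})$ on $\mathbb R^{mn}$, and likewise $g$.

*Remark 1.* The choice of loss matters. Unrestricted networks trained on the subproblem objectives, as in [1], reproduce (2). Take $g=0$, $\nu=0$ and $h=\frac\mu2\|\cdot-y\|^2$ with $\|y\|=1$. Then $\Delta_1=0$, while (2) started at zero has squared error $(1-\mu)^{2k}$.

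### 4.2 Training on a fixed operator

In applications the operator is often fixed and only the data $y$ vary, so the weights may encode information about $Q$. Let $(f_y,g_y)$ be a random pair satisfying Assumption 1 with common $\mu$ and $\nu$. Choose solutions of (6) measurably in $y$, and write $\Delta_k(y)$ for the resulting errors. If $y$ were deterministic, the weights could store the minimizer. The next assumption excludes this and other low-dimensional structure.

**Assumption 2 (Diffuse data).** There is $R$ such that, for all fixed $s,t,\sigma,\tau$, each of the vectors $m_y=\mathbb E_\xi\Phi_y(\tau\xi)$ and $m_y=\mathbb E_\xi\Psi_y(\sigma\xi)$ satisfies $\mathbb E_y[m_ym_y^\top]\preceq(R/n)I$.

**Theorem 4 (Weights that depend on the operator).** Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,\mu,L,R)>0$ with the following property. Consider a family of schemes indexed by weights $\theta\in\{0,1\}^P$, each using $N\ge1$ products, where

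$$N(P+n)\le\delta n^2.$$

Let the weights $\Theta$ be any function of $Q$ and of training data, and let the test instance $y$ be independent of $(Q,\Theta)$. Then, with probability at least $1-\varepsilon$, the scheme with weights $\Theta$ satisfies $\|z_k-z_y^*\|^2\ge\Delta_k(y)-\varepsilon$ for all $k$.

*Remark 2.* For bounded $N$ the order $n^2$ is sharp. With $O(n^2\log(1/\varepsilon))$ bits one can store an orthogonal matrix within $\varepsilon$ of $Q$ in operator norm. By strong convexity, its minimizer is within $C\varepsilon$ of $z^*$.

## 5 Dictionary regularized reconstruction

Let $f(x)=\frac12\|Tx-y\|^2$ with $\|y\|\le2$, and let $g(z)=\lambda\|z\|_1/\sqrt n$. For $\nu=0$ this is, after rescaling, the reconstruction objective of [1] with a random orthogonal dictionary. The Hessian of $h$ is $\Lambda=\nu I+T^\top T(I+T^\top T)^{-1}$. Assumption 1 holds if its eigenvalues $\ell_1,\dots,\ell_n$ are at least $\mu$.

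Suppose $\sigma,\tau>0$. By Stein's identity, (6) says that $t$ is the expected fraction of nonzero entries of $Z(\tau\xi)$. The step size $s$ and the optimal rate satisfy

$$\sum_{i=1}^n\frac{1-s\ell_i}{1-t+ts\ell_i}=0,\qquad
\rho=\frac{t(1-t)}n\sum_{i=1}^n\Big(\frac{1-s\ell_i}{1-t+ts\ell_i}\Big)^2. \tag{10}$$

The best rate of any learned scheme is therefore determined by the sparsity level and the spectrum of $\Lambda$.

Here $\Phi$ is odd, so its mean is zero. The map $\Psi$ is affine with mean $s((1-t)I+ts\Lambda)^{-1}(I+T^\top T)^{-1}T^\top y$. Hence Assumption 2 holds for fixed $T$ whenever $\|\mathbb E[yy^\top]\|=O(1/n)$.

## 6 Gaussian coupling

Replace $Q$ in (1) by a matrix $A$ with independent $\mathcal N(0,1/n)$ entries, and let $\nu>0$. Every convex loss with a $1$-Lipschitz gradient is a Moreau envelope. This model is thus regularized risk minimization with a Gaussian design. Rectangular designs are included, since $f$ may ignore coordinates and $g$ may fix them.

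For $\alpha\in[0,1]$ and $\beta\in[0,1/\nu]$, put

$$Z=\Phi=\big(\partial g+(\nu+\alpha)I\big)^{-1},\qquad\Psi(v)=\frac{\operatorname{prox}_{(1+\beta)f}(v)-v}{1+\beta}. \tag{11}$$

Replace the first two equations of (6) by

$$\mathbb E\langle\xi,\Phi(\tau\xi)\rangle=\beta\tau,\qquad\mathbb E\langle\xi,\Psi(\sigma\xi)\rangle=-\alpha\sigma. \tag{12}$$

The calibrated scheme is now approximate message passing, started at $w_0=\tau\xi$ and $u_0=0$:

$$z_k=\Phi(w_k),\quad v_{k+1}=Az_k-\beta u_k,\quad u_{k+1}=\Psi(v_{k+1}),\quad w_{k+1}=A^\top u_{k+1}+\alpha z_k. \tag{13}$$

**Theorem 5 (Gaussian coupling).** Let $\nu>0$, let $f,g$ be independent of $A$, and let $\|\operatorname{prox}_f(0)\|,\|\operatorname{prox}_g(0)\|\le1$. The calibration equations have a solution, and $\rho\le(1+\nu)^{-2}$. With $\Delta_k$ defined by (8), Theorems 1–3 hold with $\mu=\nu$. In Theorem 1 the iteration is (13). In Theorem 3 the target $x^*$ in (9) is replaced by the residual $u^*=x^*-Az^*$.

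## 7 Discussion & Conclusion

**Limitations and future work.** The tolerance $\varepsilon$ is fixed as $n$ grows, so we do not treat exponentially small errors. We assume strong convexity, which is stronger than the quadratic growth used in [1]. For the objective gap we determine the optimal rate but not the optimal constant. Theorem 3 concerns population losses and unrestricted networks, and its training needs minimizers as labels.

The randomness of the coupling is essential. A convolutional dictionary has a short description that the weights can store, so our lower bounds do not apply to it. Data that depend on the coupling are also outside our assumptions.

**Conclusion.** For strongly convex problems with random coupling, one scalar recursion gives the best high-dimensional error of any learned alternating scheme with $o(n)$ products. Greedy regression on the minimizer reaches this error without backpropagation through the iterations. A splitting method with three scalars comes within a factor of two.

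## References

[1] P. Häusner, J. Rudzusika, J. Sjölund, O. Öktem. Learning inexact alternating minimization for convex problems with quadratic coupling. arXiv:2611.12544, 2026.

[2] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. ICML, 2010.

[3] P. Fahy, M. Golbabaee, M. J. Ehrhardt. Greedy learning to optimize with convergence guarantees. arXiv:2406.00260, 2024.

[4] S. Pan, A. Castellano, Z. Shen, E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

[5] F. Pedregosa, D. Scieur. Acceleration through spectral density estimation. ICML, 2020.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[7] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[8] J. Ma, L. Ping. Orthogonal AMP. IEEE Access, 2017.

[9] S. Rangan, P. Schniter, A. K. Fletcher. Vector approximate message passing. IEEE Trans. Inf. Theory, 2019.

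[10] A. Manoel, F. Krzakala, G. Varoquaux, B. Thirion, L. Zdeborová. Approximate message-passing for convex optimization with non-separable penalties. Preprint, 2018.

[11] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys., 2014.

[12] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. IEEE Trans. Inf. Theory, 2012.

[13] D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probab. Theory Relat. Fields, 2016.

[14] C. Gerbelot, A. Abbara, F. Krzakala. Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices. COLT, 2020.

[15] Y. Li, P. Sur. Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. Preprint, 2023.

[16] B. Çakmak, M. Opper. Memory-free dynamics for the Thouless–Anderson–Palmer equations of Ising models with arbitrary rotation-invariant ensembles of random coupling matrices. Phys. Rev. E, 2019.

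[17] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. Inf. Inference, 2020.

[18] A. K. Fletcher, P. Pandit, S. Rangan, S. Sarkar, P. Schniter. Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis. NeurIPS, 2018.

[19] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[20] A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. Inf. Inference, 2024.

[21] R. Dudeja, S. Liu, J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. Preprint, 2024.

[22] A. Karan, K. Shah, S. Chen, Y. C. Eldar. Unrolled denoising networks provably learn optimal Bayesian inference. NeurIPS, 2024.

[23] K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.

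## A Preliminaries

### A.1 Basic facts from Gaussian analysis

We use the following standard facts.

- An $\ell$-Lipschitz function of independent $\mathcal N(0,1/n)$ variables has variance at most $\ell^2/n$. It deviates from its mean by more than $\eta$ with probability at most $2e^{-n\eta^2/(2\ell^2)}$.
- Suppose a matrix has at most $\delta n$ rows and columns, and independent entries that are each $\mathcal N(0,1/n)$ or zero. Its norm exceeds $C\sqrt\delta+\eta$ with probability at most $2e^{-cn\eta^2}$.
- Stein's identity: for Lipschitz $\Gamma$, we have $\mathbb E\langle\xi,\Gamma(\omega\xi)\rangle=\frac\omega n\,\mathbb E\operatorname{tr}D\Gamma(\omega\xi)$.

For $\omega>0$, let $q_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $\Gamma(\omega\xi)$. Then

$$V_\Gamma(r)=\sum_{j\ge1}q_j\big(1-(1-r/\omega^2)^j\big),\qquad\sum_{j\ge1}jq_j=\omega^2\rho_\Gamma. \tag{14}$$

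So $V_\Gamma$ is $\rho_\Gamma$-Lipschitz on $[0,2\omega^2]$, with $V_\Gamma(0)=0$ and $V_\Gamma'(0)=\rho_\Gamma$. On $[0,\omega^2]$ it is nondecreasing and at most $\mathbb E\|\Gamma(\omega\xi)\|^2$. In particular, (8) is well defined and $r_k\le\tau^2$.

### A.2 Auxiliary lemmas

In both lemmas $\Gamma$ is Lipschitz with scale $\omega$, and $d$ is a number with $\mathbb E\langle\xi,\Gamma(\omega\xi)\rangle=\omega d$.

**Lemma 2.** Suppose $\omega>0$ and $D\Gamma$ is almost everywhere symmetric with spectrum in $[\ell_-,\ell_+]$. Then both $\rho_\Gamma$ and $\omega^{-2}\,\mathbb E\|\Gamma(\omega\xi)-\Gamma(0)\|^2$ are at most $(\ell_-+\ell_+)d-\ell_-\ell_+$.

*Proof.* Every symmetric $M$ with spectrum in $[\ell_-,\ell_+]$ satisfies $M^2\preceq(\ell_-+\ell_+)M-\ell_-\ell_+I$. For the first bound, take the expected trace with $M=D\Gamma(\omega\xi)$ and use Stein's identity. For the second, note that $\Gamma(w)-\Gamma(0)=Mw$ with $M=\int_0^1D\Gamma(\theta w)\,d\theta$ for almost every $w$. Evaluate the quadratic forms at $w=\omega\xi$ and take expectations. ∎

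Let $G=[\xi_1,\dots,\xi_N]$ have independent columns distributed as $\xi$. For $b\in\mathbb R^N$, write $b=b_{\le i}+b_{>i}$ for the split after coordinate $i$, and define

$$\Gamma_i(b)=\mathbb E_\xi\,\Gamma\big(Gb_{\le i}+\|b_{>i}\|\xi\big).$$

For fixed $b$, this is the conditional mean of $\Gamma(Gb)$ given $\xi_1,\dots,\xi_i$. In particular $\Gamma_N(b)=\Gamma(Gb)$.

**Lemma 3.** Suppose that $\omega$, $\|\Gamma(0)\|$ and the Lipschitz constant of $\Gamma$ are at most $C$. For every $\eta>0$, the following holds for all sufficiently small $\delta>0$. Let $1\le N\le\delta n$. For $0\le i\le N$, let $S_i$ be a subspace of dimension at most $\delta n$ determined by $\xi_1,\dots,\xi_i$. With probability at least $1-e^{-\delta n}$, we have $\|G\|\le2$ and, for all $i$ and all $b,b'$ of norm $\omega$:

**(a)** $\|\Gamma(Gb)\|^2$ is within $\eta$ of $\mathbb E\|\Gamma(\omega\xi)\|^2$, and $\|\Gamma(Gb)-\Gamma(Gb')\|^2$ is within $\eta$ of $2V_\Gamma(\frac12\|b-b'\|^2)$;

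**(b)** $\|G^\top\Gamma_i(b)-d\,b_{\le i}\|\le\eta$;

**(c)** $\|\Gamma(Gb)-\Gamma_i(b)\|^2-\eta\le V_\Gamma(\|b_{>i}\|^2)\le\operatorname{dist}(\Gamma(Gb),S_i)^2+\eta$;

**(d)** the projection of $\Gamma(Gb)-\mathbb E\Gamma(\omega\xi)$ onto $S_0$ has norm at most $\eta$.

*Proof.* Take $\eta\le1$ and $\delta\le\eta^2$, so that $n\ge\eta^{-2}$. First fix $b,b',i$. We prove each estimate with error $C\eta$ and failure probability $Ce^{-c\eta^2n}$.

Put $U=\Gamma(Gb)-\Gamma_i(b)$. The norms of $\Gamma(Gb)$, of $\Gamma(Gb)-\Gamma(Gb')$ and of $U$ are $C$-Lipschitz in $G$. Their second moments are the two values in (a) and $V_\Gamma(\|b_{>i}\|^2)$. Concentration gives (a) and $\big|\|U\|^2-V_\Gamma(\|b_{>i}\|^2)\big|\le C\eta$.

Condition on $\xi_1,\dots,\xi_i$, and let $\Pi$ project onto $S_i+\mathbb R\,\Gamma_i(b)$. In an orthonormal basis of this space, each coordinate of $\Pi U$ is centered with variance at most $C/n$. Hence $\mathbb E\|\Pi U\|^2\le C\delta$, and concentration gives $\|\Pi U\|\le C\eta$. The case $i=0$ is (d). For $p\in S_i$ we have $(I-\Pi)(\Gamma(Gb)-p)=(I-\Pi)U$, so

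$$\operatorname{dist}(\Gamma(Gb),S_i)^2\ge\|U\|^2-\|\Pi U\|^2.$$

This proves (c).

For (b), write $b_{\le i}=\|b_{\le i}\|u$ with $u$ a unit vector. The vector $\Gamma_i(b)$ is a $C$-Lipschitz function of $Gu$. The product $\langle Gu,\Gamma_i(b)\rangle$ has mean $d\|b_{\le i}\|$ by Stein's identity, and it concentrates by polarization. Given $Gu$, the component of $G^\top\Gamma_i(b)$ orthogonal to $u$ is a centered Gaussian in dimension $N-1$ with coordinate variance $\|\Gamma_i(b)\|^2/n$. Its norm is therefore at most $C\eta$.

Finally, $\|G\|\le2$ except with probability $2e^{-cn}$. On this event all quantities in (a)–(d) are $C$-Lipschitz in $b$ and $b'$. Take a union bound over $i$ and over pairs from an $\eta$-net of the sphere. The failure probability is at most $C(N+1)(C/\eta)^{2N}e^{-c\eta^2n}$, which is below $e^{-\delta n}$ for small $\delta$. Rescaling $\eta$ finishes the proof. ∎

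## B Analysis of the calibrated scheme

### B.1 Properties of the block maps

The map $(1-t)I+ts\nabla h$ is $\kappa^{-1}$-strongly monotone and $\kappa$-Lipschitz, so $X$ is well defined and bi-Lipschitz. From (4) we get $X(v)=v+t\Psi(v)$. We also need the map

$$Y(v):=\operatorname{prox}_f(X(v))=c_1v+c_2\Psi(v),\qquad c_1=L-\tfrac1s,\quad c_2=Lt+\tfrac{1-t}s\ge\mu, \tag{15}$$

to which we assign the scale $\sigma$.

Each $\Gamma\in\{Z,\Phi,X,\Psi,Y\}$ is $C$-Lipschitz, has $\|\Gamma(0)\|\le C$, and satisfies

$$\|\Gamma_{s,t}(w)-\Gamma_{s',t'}(w)\|\le C(1+\|w\|)(|s-s'|+|t-t'|). \tag{16}$$

For $X$ this follows from strong monotonicity. For $Z$ it follows from the resolvent inequality $\|Z_s(w)-Z_{s'}(w)\|\le|1-s'/s|\,\|w-Z_s(w)\|$. The other maps are built from these two.

The function $H$ has a subgradient of norm at most $C$ at $\operatorname{prox}_g(0)$. Hence $z^*$ and $x^*=\operatorname{prox}_f(Qz^*)$ have norm at most $C$ for every $Q$.

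Along (5) we have $X(v_{k+1})=Qz_k+tQ(w_{k+1}-w_k)$. Thus $w_{k+1}$ is within $C\|w_{k+1}-w_k\|$ of $z_k-sQ^\top\nabla h(Qz_k)$. Since $(w_k-z_k)/s\in\partial g(z_k)$, the function $H$ has a subgradient of norm at most $C\|w_{k+1}-w_k\|$ at $z_k$. Strong convexity gives

$$\|z_k-z^*\|^2+\|Y(v_{k+1})-x^*\|^2+H(z_k)-F^*\le C\|w_{k+1}-w_k\|^2. \tag{17}$$

### B.2 Proof of Lemma 1

**Step 1: the rate.** Almost everywhere, $D\Phi$ is symmetric with spectrum in $[-t,1-t]$. Since $X$ is bi-Lipschitz, for almost every $v$ the Hessian $\Lambda$ of $h$ exists at $X(v)$. There

$$DX=((1-t)I+ts\Lambda)^{-1},\qquad D\Psi=\varphi(\Lambda),\qquad\varphi(\ell)=\frac{1-s\ell}{1-t+ts\ell}.$$

The function $\varphi$ is decreasing, with $\varphi(L)\le0\le\varphi(\mu)$. Put $B_\Phi=t(1-t)$ and $B_\Psi=-\varphi(\mu)\varphi(L)\le C$. If the first two equations of (6) hold, Lemma 2 with $d=0$ gives $\rho_\Phi\le B_\Phi$ and $\rho_\Psi\le B_\Psi$. The AM–GM and Cauchy–Schwarz inequalities give

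$$\begin{aligned}
(1-s\mu)(sL-1)&\le s(\sqrt L-\sqrt\mu)^2,\\
(1-t+ts\mu)(1-t+tsL)&\ge t(1-t)\,s(\sqrt L+\sqrt\mu)^2.
\end{aligned}$$

Therefore $\rho\le B_\Phi B_\Psi\le\bar\rho$.

By (14) and $\rho_Z\le1$, we have $\Delta_k\le r_k\le\tau^2\rho^k$. If $\rho>0$, then $V_\Phi,V_\Psi,V_Z$ have positive derivatives at zero, because $\rho_Z=\rho_\Phi+t^2$. Hence $r_k>0$, $r_k\to0$ and $\Delta_{k+1}/\Delta_k\to\rho$.

**Step 2: bounded scales.** Suppose the first two equations of (6) hold, together with $\sigma^2\le1+\mathbb E\|\Phi(\tau\xi)\|^2$ and $\tau^2\le1+\mathbb E\|\Psi(\sigma\xi)\|^2$. Lemma 2 gives

$$\sigma\le C+\sqrt{B_\Phi}\,\tau,\qquad\tau\le C+\sqrt{B_\Psi}\,\sigma.$$

Since $B_\Phi B_\Psi\le\bar\rho<1$, it follows that $\sigma,\tau\le C_0$ for a constant $C_0(\mu,L)$.

**Step 3: existence.** For $0<\eta\le1$, define a map on $[1/L,1/\mu]\times[0,1]\times[\eta,C_0+1]^2$ by

$$s'=\frac{\mathbb E\langle\xi,X(\sigma\xi)\rangle}{\mathbb E\langle\xi,\nabla h(X(\sigma\xi))\rangle},\qquad t'=\frac{\mathbb E\langle\xi,Z(\tau\xi)\rangle}\tau,$$

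$$\sigma'=\min\Big\{C_0+1,\sqrt{\eta^2+\mathbb E\|\Phi(\tau\xi)\|^2}\Big\},\qquad\tau'=\min\Big\{C_0+1,\sqrt{\eta^2+\mathbb E\|\Psi(\sigma\xi)\|^2}\Big\}.$$

By Stein's identity, $s'=\mathbb E\operatorname{tr}DX/\mathbb E\operatorname{tr}(\Lambda\,DX)\in[1/L,1/\mu]$ and $t'\in[0,1]$. The map is continuous by (16), so Brouwer's theorem gives a fixed point. Step 2 applies to this point and shows that neither truncation is active. Any limit point of these fixed points as $\eta\to0$ solves (6). ∎

### B.3 Gaussian coordinates of a scheme

For Theorem 4 we allow some initial knowledge of $Q$. Fix a subspace $\mathcal K_0$ and let $Q$ be Haar conditioned on its restriction to $\mathcal K_0$. Writing $\Pi_S$ for the projection onto $S$, assume

$$\dim\mathcal K_0\le\delta n,\qquad\|\Pi_{\mathcal K_0}\mathbb E\Phi(\tau\xi)\|\le\delta,\qquad\|\Pi_{Q\mathcal K_0}\mathbb E\Psi(\sigma\xi)\|\le\delta. \tag{18}$$

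Theorems 1–3 use $\mathcal K_0=\{0\}$.

Condition on the internal randomness of the scheme and number its products. Let $\mathcal I$ index the products with $Q$, and $\mathcal J$ those with $Q^\top$. We construct orthonormal vectors $e_j\perp\mathcal K_0$ with images $e_j'=Qe_j$, and put $\mathcal K_j=\mathcal K_{j-1}+\mathbb Re_j$.

- For $j\in\mathcal I$, let $e_j$ be the normalized component of the query orthogonal to $\mathcal K_{j-1}$. By invariance of Haar measure, $e_j'$ is conditionally uniform on the unit sphere of $(Q\mathcal K_{j-1})^\perp$. We generate it as the normalized projection of a fresh Gaussian vector $\xi_j$ onto that space.
- For $j\in\mathcal J$, let $e_j'$ be the normalized component of the query orthogonal to $Q\mathcal K_{j-1}$. We generate $e_j$ as the normalized projection of a fresh $\xi_j$ onto $\mathcal K_{j-1}^\perp$.

If the component of a query is zero, we choose a new orthogonal unit vector by a fixed measurable rule. At the end we complete $Q$ by a Haar isometry between the remaining complements. This produces the correct joint law.

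After the scheme has stopped, we append $m+1$ rounds of (5). The draw $w_0=\tau\xi_{j_0}$ counts as one step $j_0\notin\mathcal I\cup\mathcal J$, with $e_{j_0}=e_{j_0}'=0$. Let $G,E,E'$ have the columns $\xi_j,e_j,e_j'$ over all steps. Let $S_i$ be spanned by $\mathcal K_i$, by $Q\mathcal K_i$, and by the outputs made before step $i+1$.

For $j\in\mathcal I$, write $\xi_j=\chi_je_j'+\Pi_{Q\mathcal K_{j-1}}\xi_j$. Expand the last term in a basis of $Q\mathcal K_0$ and the earlier vectors $e_l'$. Given the past, the coefficients are independent $\mathcal N(0,1/n)$ variables. Over all $j$ they therefore form a matrix of the kind described in A.1. Also, $n\chi_j^2$ is chi-square with $n-\dim\mathcal K_{j-1}$ degrees of freedom. The same holds for $\mathcal J$. So if $\dim\mathcal K_0$ and the number of steps are a sufficiently small fraction of $n$, then except with exponentially small probability

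$$\|Ga-E'a\|\le\eta\|a\|\quad(\operatorname{supp}a\subseteq\mathcal I),\qquad\|Gb-Eb\|\le\eta\|b\|\quad(\operatorname{supp}b\subseteq\mathcal J). \tag{19}$$

**Lemma 4 (Representation of the minimizer).** For every $\gamma>0$ and $K$ there are $m>K$ and $\delta>0$ with the following property. Suppose (18) holds, $n\ge1/\delta$, and the scheme makes at most $\delta n$ products. With probability at least $1-e^{-\delta n}$:

**i.** The estimates (19), and those of Lemma 3 for $Z,\Phi,\Psi,Y$, hold with some $\eta\le\gamma$.

**ii.** The appended iterates satisfy the conclusions of Theorem 1 with $\varepsilon=\gamma$.

**iii.** There are $a$ supported on $\mathcal I$ with $\|a\|=\sigma$, and $b$ supported on $\mathcal J$ with $\|b\|=\tau$, such that each of

$$\Phi(Gb)-Ea,\qquad\Psi(Ga)-E'b,\qquad Z(Gb)-z^*,\qquad Y(Ga)-x^* \tag{20}$$

has norm at most $\gamma$.

*Proof.* We choose $m$ first, then $\eta$, and then $\delta\le\eta$ so small that part i has the required probability. The rest is deterministic. Write $\approx$ for equality up to an error that depends only on $\eta,m,\mu,L$ and tends to zero with $\eta$.

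**Step 1: coordinates of the iterates.** Let $b_0$ be $\tau$ times the coordinate vector of $j_0$. For $1\le l\le m+1$ we construct $a_l$ on $\mathcal I$ of norm $\sigma$, and $b_l$ on $\mathcal J$ of norm $\tau$, such that

$$\Phi(Gb_{l-1})\approx Ea_l,\qquad v_l\approx Ga_l,\qquad\Psi(Ga_l)\approx E'b_l,\qquad w_l\approx Gb_l. \tag{21}$$

Suppose $w_{l-1}\approx Gb_{l-1}$, as is true for $l=1$. The vector $\Phi(w_{l-1})$ is a query, so it lies in

$$\mathcal K_0\oplus\operatorname{span}\{e_j:j\in\mathcal J\}\oplus\operatorname{span}\{e_j:j\in\mathcal I\}.$$

Its first component is $\approx0$ by Lemma 3(d) and (18). Its second component is $\approx0$ by (19) and Lemma 3(b), since (6) gives $d=0$. Its norm is $\approx\sigma$ by Lemma 3(a). Adjusting the third component to have norm $\sigma$ gives $a_l$. Then $v_l\approx QEa_l=E'a_l\approx Ga_l$ by (19). The same argument for $\Psi(v_l)$, with the two sides exchanged, gives $b_l$.

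**Step 2: distances.** The matrices $E$ and $E'$ are isometries on vectors supported on $\mathcal I\cup\mathcal J$. By (21) and Lemma 3(a),

$$\tfrac12\|b_{l+1}-b_{l'+1}\|^2\approx V_\Psi\Big(V_\Phi\big(\tfrac12\|b_l-b_{l'}\|^2\big)\Big).$$

For $l'\ge1$ the vectors $b_0$ and $b_{l'}$ have disjoint supports, so $\frac12\|b_0-b_{l'}\|^2=\tau^2$. Induction gives

$$\tfrac12\|b_l-b_{l'}\|^2\approx r_l\qquad(0\le l<l'\le m+1). \tag{22}$$

**Step 3: passing to the minimizer.** By (21), (22) and $\|G\|\le2$, we have $\|w_{l+1}-w_l\|^2\le8r_l$ up to an error $\approx0$. With (17), this gives the objective bound in part ii.

Take $b=b_m$ and $a=a_{m+1}$. By (17), (21) and (22), each vector in (20) has norm at most $C\sqrt{r_m}$, up to an error $\approx0$. For $k\le K$, Lemma 3(a) and (22) give

$$\|Z(w_k)-Z(Gb)\|^2\approx2V_Z(r_k)=2\Delta_k.$$

Since $r_m\le C\bar\rho^{\,m}$, taking $m$ large and then $\eta$ small proves parts ii and iii. ∎

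**Proof of Theorem 1.** Apply Lemma 4 to the scheme that makes no products. ∎

## C Analysis of the learned scheme

### C.1 Proof of Theorem 2

We prove the theorem in the conditional setting (18). By Lemma 1 there is $K=K(\varepsilon,\mu,L)$ with $\Delta_k\le\varepsilon$ for $k>K$, so only $k\le K$ matters. Work on the event of Lemma 4. Write $\gtrsim$ for an inequality up to an additive error that tends to zero with $\gamma$.

Let $i_k$ be the last step of round $k$, with $i_0=0$. Let $i_k'$ be the last step of its batch of products with $Q$. Since $b$ is supported on $\mathcal J$, we have $b_{>i_k'}=b_{>i_{k-1}}$. Similarly $a_{>i_k}=a_{>i_k'}$.

Lemma 3(c) holds for all coefficient vectors at once, so it applies to the random vectors $a$ and $b$. Together with (20) it gives

$$\begin{aligned}
\|a_{>i_k'}\|^2&=\operatorname{dist}(Ea,\mathcal K_{i_k'})^2\gtrsim\operatorname{dist}(\Phi(Gb),S_{i_k'})^2\gtrsim V_\Phi\big(\|b_{>i_{k-1}}\|^2\big),\\
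\|b_{>i_k}\|^2&=\operatorname{dist}(E'b,Q\mathcal K_{i_k})^2\gtrsim\operatorname{dist}(\Psi(Ga),S_{i_k})^2\gtrsim V_\Psi\big(\|a_{>i_k'}\|^2\big).
\end{aligned} \tag{23}$$

We have $\|b_{>0}\|^2=\tau^2=r_0$. The functions $V_\Phi,V_\Psi,V_Z$ are nondecreasing and $C$-Lipschitz on the ranges that occur. Induction gives $\|b_{>i_k}\|^2\gtrsim r_k$ for $k\le K$. Since $z_k\in S_{i_k}$,

$$\|z_k-z^*\|^2\gtrsim\operatorname{dist}(Z(Gb),S_{i_k})^2\gtrsim V_Z\big(\|b_{>i_k}\|^2\big)\gtrsim\Delta_k.$$

Choose $\gamma$ so that the total error is at most $\varepsilon$. ∎

### C.2 Proof of Theorem 3

Take any sequence of admissible problems with $n\to\infty$, and apply Lemma 4 with $\gamma\to0$ sufficiently slowly. We count the $x_k$ as outputs, so that $x_{k+1}\in S_{2k+1}$. Now $\approx$, $\lesssim$ and $\gtrsim$ allow errors that tend to zero in probability. Define

$$\hat w_0=0,\qquad\hat v_{k+1}=Q(z_k-t\hat w_k),\qquad\hat w_{k+1}=Q^\top(x_{k+1}-c_1\hat v_{k+1})/c_2.$$

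By induction, $\hat w_k$ and $Q\hat w_k$ are computable from the first $2k$ answers, and $\hat w_k\in\mathcal K_{2k}$. Likewise $\hat v_{k+1}$ and $Q^\top\hat v_{k+1}$ are computable from the first $2k+1$ answers, and $\hat v_{k+1}\in Q\mathcal K_{2k+1}$. For fixed $k$ all these vectors are uniformly bounded. We prove by induction that

$$\hat w_k\approx Gb_{\le2k},\qquad\|b_{>2k}\|^2\approx r_k. \tag{24}$$

This is immediate for $k=0$. Assume it for $k$.

**Step 1: the estimate.** Put $\tilde z=\mathbb E_\xi Z(\hat w_k+\sqrt{r_k}\,\xi)$. By (24), $\tilde z\approx Z_{2k}(b)$. The two inequalities of Lemma 3(c) and (20) give

$$\|\tilde z-z^*\|^2\lesssim\Delta_k\lesssim\|z_k-z^*\|^2.$$

By boundedness, these bounds also hold in expectation. Since $z_k$ is the conditional mean of $z^*$ and $\tilde z$ is a function of the same answers,

$$\mathbb E\|\tilde z-z_k\|^2=\mathbb E\|\tilde z-z^*\|^2-\mathbb E\|z_k-z^*\|^2.$$

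Hence $z_k\approx Z_{2k}(b)$ and $\mathbb E\|z_k-z^*\|^2-\Delta_k\to0$. It remains to advance (24).

**Step 2: the query.** Put $p=z_k-t\hat w_k\in\mathcal K_{2k+1}$. Since $Z_i(b)=\Phi_i(b)+tGb_{\le i}$, we have $p\approx\Phi_{2k}(b)$. By Lemma 3(c) and (20),

$$V_\Phi(r_k)\gtrsim\|p-Ea\|^2=\|p-Ea_{\le2k+1}\|^2+\|a_{>2k+1}\|^2.$$

The last term is $\gtrsim V_\Phi(r_k)$ by (23). Therefore $p\approx Ea_{\le2k+1}$, and (19) gives

$$\hat v_{k+1}=Qp\approx Ga_{\le2k+1},\qquad\|a_{>2k+1}\|^2\approx V_\Phi(r_k).$$

**Step 3: the other block.** Repeat Step 1 with $Y$, $x^*$ and $\tilde x=\mathbb E_\xi Y(\hat v_{k+1}+V_\Phi(r_k)^{1/2}\xi)$. This gives $x_{k+1}\approx Y_{2k+1}(a)$. By (15), the vector $p'=(x_{k+1}-c_1\hat v_{k+1})/c_2\in Q\mathcal K_{2k+2}$ satisfies $p'\approx\Psi_{2k+1}(a)$. Repeating Step 2 with $\Psi$ and $E'b$ gives $p'\approx E'b_{\le2k+2}$ and $\|b_{>2k+2}\|^2\approx r_{k+1}$. Since $\hat w_{k+1}=Q^\top p'$, this is (24) for $k+1$.

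The sequence of problems was arbitrary, so the convergence is uniform. ∎

### C.3 Proof of Theorem 4

Let $\delta_1$ be the constant of Theorem 2, in the conditional form of C.1, for tolerance $\varepsilon/3$.

**Step 1: an observable failure event.** One iteration of (2) is a $(1-1/\kappa)$-contraction in $z$. So $m_0=m_0(\varepsilon,\mu,L)$ iterations from zero give a point $z^\sharp$ so close to $z^*$ that, for every $z$ and $k$,

$$\|z-z^*\|^2<\Delta_k-\varepsilon\ \Longrightarrow\ \|z-z^\sharp\|^2<\Delta_k-\tfrac{2\varepsilon}3\ \Longrightarrow\ \|z-z^*\|^2<\Delta_k-\tfrac\varepsilon3. \tag{25}$$

Here we used $\Delta_k\le C$. Running a scheme and then computing $z^\sharp$ takes $N'=N+2m_0$ products.

**Step 2: many instances with fixed weights.** Let $M=\lfloor\delta_2n/N'\rfloor$, where $\delta_2\le\delta_1$ is chosen in Step 3. For fixed $\theta$, carry out Step 1 successively on independent test instances $y_1,\dots,y_M$ with the same $Q$. Let $\mathcal K^{(j)}$ be the subspace on which $Q$ has been revealed before instance $j$. Its dimension is at most $\delta_2n$.

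Let $\mathcal D_j(\theta)$ be the event that (18) holds for instance $j$ with $\mathcal K_0=\mathcal K^{(j)}$ and $\delta=\delta_1$. Let $\mathcal B_j(\theta)$ be the event that $\mathcal D_j(\theta)$ holds and some output on instance $j$ satisfies the middle inequality of (25). This event is determined by the history through instance $j$. By C.1 and (25), its probability given the earlier history is at most $e^{-\delta_1n}$. A union bound over weights and sets of instances gives

$$\Pr\Big(\exists\theta:\ \sum_{j\le M}\mathbf 1_{\mathcal B_j(\theta)}\ge\frac{\varepsilon M}3\Big)\le2^{P+M}e^{-\delta_1\varepsilon nM/3}. \tag{26}$$

For small $\delta$, the condition $N(P+n)\le\delta n^2$ implies $1\le M\le n$ and

$$nM\ge\frac{\delta_2(P+n)}{2(1+2m_0)\,\delta}.$$

So (26) is at most $\varepsilon/3$ once $\delta$ is small enough in terms of $\delta_1,\delta_2,m_0,\varepsilon$.

**Step 3: the trained weights.** Now set $\theta=\Theta$. The instance $y_j$ is independent of $Q$, of $\Theta$ and of the earlier instances. It is therefore independent of $\mathcal K^{(j)}$ and $Q\mathcal K^{(j)}$. For fixed $(s,t,\sigma,\tau)$, Assumption 2 bounds the mean square of each projection in (18) by $R\delta_2$.

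The calibrated parameters depend on $y_j$, but they lie in a fixed compact box by Lemma 1. On this box both mean vectors are $C$-Lipschitz in the parameters by (16). Apply Markov's inequality at each point of a net of mesh $\delta_1/(2C)$. For sufficiently small $\delta_2=\delta_2(\varepsilon,\mu,L,R)$, this gives $\Pr(\mathcal D_j(\Theta)^c)\le\varepsilon/3$.

By (25), if the theorem's conclusion fails on instance $j$, then $\mathcal B_j(\Theta)$ or $\mathcal D_j(\Theta)^c$ occurs. The failure probability is the same for every $j$. Averaging over $j$ and using (26) bounds it by $\varepsilon/3+\varepsilon/3+\varepsilon/3$. ∎

## D Gaussian coupling

### D.1 Proof of Theorem 5

Lemmas 2 and 3 do not involve the coupling. We replace the parts of Appendices B and C that do. Let $h_0$ be the Moreau envelope of $f$, so that $H(z)=h_0(Az)+\frac\nu2\|z\|^2+g(z)$.

**Step 1: calibration.** The Jacobians of $\Phi$ and $\Psi$ are symmetric, with spectra in $[0,1/(\nu+\alpha)]$ and $[-1/(1+\beta),0]$. Under (12), Lemma 2 gives

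$$B_\Phi=\frac\beta{\nu+\alpha},\qquad B_\Psi=\frac\alpha{1+\beta},\qquad B_\Phi B_\Psi=\frac\alpha{\nu+\alpha}\cdot\frac\beta{1+\beta}\le(1+\nu)^{-2}.$$

The proof in B.2 now applies with the updates

$$\beta'=\mathbb E\langle\xi,\Phi(\tau\xi)\rangle/\tau\in[0,1/\nu],\qquad\alpha'=-\mathbb E\langle\xi,\Psi(\sigma\xi)\rangle/\sigma\in[0,1]$$

in place of $t'$ and $s'$.

**Step 2: the residual bound.** Equations (11) and (13) give

$$A^\top u_{k+1}+w_k-w_{k+1}\in\nu z_k+\partial g(z_k),\qquad u_{k+1}=-\nabla h_0\big(Az_k+\beta(u_{k+1}-u_k)\big).$$

We have $\|A\|\le3$ except with probability $e^{-n/2}$. On this event, (17) holds with $Y=\Psi$, with $u^*=-\nabla h_0(Az^*)$ in place of $x^*$, and with right-hand side $C\|w_{k+1}-w_k\|^2+C\|u_{k+1}-u_k\|^2$.

**Step 3: coordinates.** Orthonormalize the queries to $A$ among themselves, giving $e_j$ for $j\in\mathcal I$. Do the same for the queries to $A^\top$, giving $e_l'$ for $l\in\mathcal J$. All other columns of $E$ and $E'$ are zero. The spans of the columns of $E$ and $E'$ up to step $i$ take the roles of $\mathcal K_i$ and $Q\mathcal K_i$.

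By Gaussian conditioning, the part of $Ae_j$ orthogonal to the earlier $e_l'$ is the projection of a fresh $\xi_j$, and symmetrically for $A^\top e_l'$. For $l<j$ this implies $\langle e_l',Ae_j\rangle=\langle\xi_l,e_j\rangle$. Thus

$$Ae_j=\xi_j+\sum_{l\in\mathcal J}\big(\langle\xi_l,e_j\rangle-W_{lj}\big)e_l',\qquad
W_{lj}=\begin{cases}\langle\xi_j,e_l'\rangle,&l<j,\\ \langle\xi_l,e_j\rangle,&l>j.\end{cases}$$

The entries of $W$ are coordinates of fresh Gaussian vectors in previously determined orthonormal families. They are therefore independent $\mathcal N(0,1/n)$ variables. In place of (19), for $a$ supported on $\mathcal I$ and $b$ supported on $\mathcal J$, we obtain

$$\|AEa-Ga-E'G^\top Ea\|\le\eta\|a\|,\qquad\|A^\top E'b-Gb-EG^\top E'b\|\le\eta\|b\|. \tag{27}$$

**Step 4: representation and lower bound.** Suppose $w_{l-1}\approx Gb_{l-1}$ and $u_{l-1}\approx E'b_{l-1}$. This holds for $l=1$, since $E'b_0=0$. The query $z_{l-1}$ lies in the range of $E$ and has norm $\approx\sigma$, so $z_{l-1}\approx Ea_l$ with $\|a_l\|=\sigma$. Lemma 3(b) gives $G^\top z_{l-1}\approx\beta b_{l-1}$. By (27),

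$$v_l\approx Ga_l+\beta E'b_{l-1}-\beta u_{l-1}\approx Ga_l.$$

In the same way $u_l\approx E'b_l$ and $G^\top u_l\approx-\alpha a_l$, so $w_l\approx Gb_l$. This proves (21), and (22) follows as before. In particular $\|u_{l+1}-u_l\|^2\lesssim2r_l$. With Step 2, the rest of the proof of Lemma 4 and the proof in C.1 apply unchanged.

**Step 5: greedy training.** Write $u_k$ for the greedy estimate of $u^*$, with $u_0=0$. Set

$$\hat w_0=0,\qquad\hat v_{k+1}=Az_k-\beta u_k,\qquad\hat w_{k+1}=A^\top u_{k+1}+\alpha z_k,$$

and add $u_k\approx E'b_{\le2k}$ to the induction hypothesis (24). The norms of $z^*$ and $u^*$ are bounded by polynomials in $\|A\|$. So all vectors involved have bounded fourth moments, which replaces boundedness in C.2.

Steps 1 and 2 of C.2, with $p=z_k$, give

$$z_k\approx\Phi_{2k}(b)\approx Ea_{\le2k+1},\qquad\|a_{>2k+1}\|^2\approx V_\Phi(r_k).$$

Lemma 3(b) gives $G^\top z_k\approx\beta b_{\le2k}$, so (27) yields $\hat v_{k+1}\approx Ga_{\le2k+1}$.

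Symmetrically, $u_{k+1}\approx\Psi_{2k+1}(a)\approx E'b_{\le2k+2}$ and $\|b_{>2k+2}\|^2\approx r_{k+1}$. Since $G^\top u_{k+1}\approx-\alpha a_{\le2k+1}$, (27) yields $\hat w_{k+1}\approx Gb_{\le2k+2}$. This closes the induction. ∎
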